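\documentclass[12pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amssymb,amsmath,amsfonts,amsthm}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{assum}{Assumptions}
\newtheorem{defn}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{exam}{Example}

\begin{document}

\title{\LARGE \bf Deterministic Anonymous Average Consensus in the Presence of Inexact Out-Degrees: Which Feedback Suffices and How Long It Takes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Protocols for exact average consensus in digraphs typically require each node to know, immediately or in retrospect, how many nodes received each of its broadcasts. Feedback that is stale, summarized or noisy does not provide this number. We determine which feedback can replace it. The setting is that of deterministic protocols in anonymous synchronous networks with a changing digraph, bounded message delays, and strongly connected unions over bounded time intervals. For every feedback mechanism that depends only on a node's own out-degrees and satisfies a mild closure condition, we give a necessary and sufficient criterion. If it holds, the exact average can be reached in finite time. If it fails, no protocol has a better worst-case error than guessing the midpoint of the input range. We then find the optimal worst-case time under counting errors. For $n$ nodes and no message delays, with a strongly connected digraph at each step, it is $\Theta(\sigma n^3)$ when the accumulated error has a known bound $\sigma\ge3$. It is $\Theta(Tn^4)$ when acknowledgements carry no time stamp and are late by at most a known $T\ge1$ steps. With exact out-degrees the time is known to be linear. Both lower bounds hold even if an error of $1/4$ on binary inputs is accepted. Finally, a form of ratio consensus with two linear iterations converges to the exact average whenever the error accumulated by step $k$ is $o(k/\log^4k)$.
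\end{abstract}

\section{INTRODUCTION}

In a distributed system, components (nodes) exchange information over links (edges) that need not be bidirectional and that may appear and disappear as the components move. The \emph{average consensus} problem asks the nodes to agree on the average of their initial values. In directed graphs (digraphs), the standard solution is known as push-sum or \emph{ratio consensus} \cite{Kempe,Benezit,DGH}. Each node runs two linear iterations, divides each of its two values among the nodes that hear it, and uses their ratio as its estimate. The method needs neither identifiers nor randomization, and it underlies algorithms for distributed optimization in digraphs \cite{NO}.

To divide its values correctly, a node must know its out-degree. A broadcasting node cannot observe this number, so it has to obtain it through some form of feedback. Hadjicostis and Charalambous \cite{HC} showed that ratio consensus remains exact under bounded delays and changing topologies, and they suggested acknowledgement tones and periodic checks as sources of the out-degree. They also allowed a node to learn late that a link has been terminated, in which case it takes back the values that were not delivered. This repair requires the node to find out precisely which of its transmissions failed. Running sums \cite{HVD} avoid that requirement, but receivers must then tell their senders apart. If lost values are not accounted for, the limit is in general not the average \cite{GH}.

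Some feedback is unavoidable. Building on the symmetry arguments of \cite{Angluin,BV}, Hendrickx and Tsitsiklis \cite{HT} proved that deterministic anonymous nodes cannot compute the average without their out-degrees, or even when these are known to within one. At the other extreme, exact out-degrees are enough for computation in finite time \cite{CL24}. Using the history trees of \cite{DV22}, Viglietta \cite{Vig} obtained the average after $2n-2$ steps in any sequence of strongly connected digraphs on $n$ nodes, provided that each node learns its exact out-degree at the end of each step. Di Luna and Viglietta \cite{DV26} recently obtained termination in linear time in that model when leaders are present. These results do not tell us what can be done with, for example, an acknowledgement tone that may refer either to the current broadcast or to the previous one.

In this paper, we characterize the feedback that makes average consensus possible and we quantify the cost of imperfect feedback. Throughout, protocols are deterministic, nodes are anonymous, delays are bounded, and the unions of the digraphs over intervals of bounded length are strongly connected. The first two restrictions are essential for the negative results, since identifiers or randomization allow the nodes to do without feedback (see, for example, \cite{CL18}).

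First, we allow an arbitrary relation between the out-degrees of a node and the signals that it receives, subject to a mild closure condition. We prove that either the exact average can be reached in finite time, or no nontrivial approximation can be guaranteed. The criterion that separates the two cases refers to a single node. For instance, a periodic summary of the out-degrees is sufficient if and only if each value of the summary determines some sum of these out-degrees with strictly positive weights. Periodic checks therefore fail, as do readings that may be one step old. In contrast, estimates that are wrong at every step are sufficient if their errors average out uniformly.

Second, we determine the optimal worst-case time in terms of a known bound on the accumulated error. In a sequence of strongly connected digraphs without delays, a constant bound of three already raises this time from linear to $\Theta(n^3)$. One step of uncertainty in the timing of acknowledgements raises it to $\Theta(n^4)$. The upper bounds come from an explicit protocol. The lower bounds allow unlimited messages and memory, and they apply to approximate averaging as well.

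Third, we show that asymptotic convergence does not require an elaborate protocol. Ratio consensus with decreasing weights and restarts converges to the exact average when the error accumulated by step $k$ is $o(k/\log^4k)$, without knowledge of any network parameter.

The paper is organized as follows. Section~\ref{sec:prelim} gives notation and background, and Section~\ref{sec:model} describes the models for switching, delays and feedback. Section~\ref{sec:general} characterizes the sufficient feedback mechanisms. Section~\ref{sec:time} determines the optimal time, and Section~\ref{sec:linear} analyzes the protocol with two iterations. Section~\ref{sec:concl} concludes.

\section{NOTATION AND PRELIMINARIES}\label{sec:prelim}

\subsection{Notation}

The system has nodes $v_1,\ldots,v_n$, $n\ge2$, which operate in common steps $k\in\mathbb Z_+=\{0,1,\ldots\}$. The links at step $k$ form a digraph $\mathcal G[k]$ without self-loops or parallel edges. The out-degree of $v_j$ in $\mathcal G[k]$ is $d_j[k]$. Node $v_j$ has an input $u_j\in\mathbb R$, and $\bar u=\frac1n\sum_ju_j$. A \emph{clique} is a set of nodes with edges in both directions between any two of them.

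A \emph{window} is a finite set of consecutive steps. A set of steps has \emph{bounded gaps} if it meets every window of some fixed length. The constants hidden in $O(\cdot)$ and $\Theta(\cdot)$ are absolute unless stated otherwise.

\subsection{Anonymous Protocols}

In a \emph{protocol}, all nodes follow the same deterministic rule. The initial state of a node is its input. At step $k$, node $v_j$ broadcasts one message, determined by its state, on all its outgoing edges. It then computes a new state from its old state, the multiset of messages that arrived during the step, and a feedback signal $\omega_j[k]$. Its output is a function of its state. Nodes can count steps, so we may assume that messages are stamped with the step at which they were sent. A protocol is \emph{exact from step $t$} if all outputs equal $\bar u$ at all steps $k\ge t$.

The \emph{view} of a node is its state under the protocol in which nodes remember everything and broadcast everything that they remember. A view thus contains the input, the past signals, the earlier views of the node, and all views that it has received.

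\subsection{Ratio Consensus}

For $0<\alpha<1/n$, one version of ratio consensus without delays is
\begin{equation}\label{eq:ratio}
y_j[k+1]=(1-\alpha d_j[k])\,y_j[k]+\sum_{v_i\to v_j\text{ in }\mathcal G[k]}\alpha\,y_i[k],
\end{equation}
together with the same iteration for $z_j$. The initial values are $y_j=u_j$ and $z_j=1$, and the output is $y_j/z_j$. With delays, each term of the sum is added when it arrives. The iteration is then column stochastic on an augmented state that includes the values in transit \cite{HC}. This property depends on the exact value of $d_j[k]$.

\section{Modeling Switching, Delays and Feedback}\label{sec:model}

\subsection{Modeling Switching and Delays}

\begin{assum}
There is an integer $B\ge1$ such that the following hold.
\begin{enumerate}
\item[(A1)] The union of the digraphs in every window of $B$ steps is strongly connected.
\item[(A2)] A message sent on an edge of $\mathcal G[k]$ arrives at one of the steps $k,\ldots,k+B-1$.
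\end{enumerate}
\end{assum}

Both assumptions remain true when $B$ is increased. The case $B=1$ describes strongly connected digraphs without delays.

If some but not all nodes hold a piece of information and keep broadcasting it, then a new node obtains it within $2B$ steps. We use three consequences of this fact.
\begin{itemize}
\item The view of every node at step $k$ is contained in the view of every node at step $k+2Bn$.
\item Suppose that the nodes know $B$ and a bound $N\ge n$, and that each holds a record. In $2BN$ steps they can \emph{collect} the records, meaning that every node learns the set of distinct records, without multiplicities.
\item Records of $r$ words can be collected in $O(rBN^2)$ steps using messages of $O(1)$ words. To do so, the nodes list the records in lexicographic order, one word at a time. Each node whose record is still unlisted and agrees with the words found so far offers its next word, and the least offer is flooded for $2BN$ steps.
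\end{itemize}

\subsection{Modeling Feedback}

Call a sequence $d=(d[k])_{k\ge0}$ of nonnegative integers \emph{regular} if it is bounded and $\{k:d[k]>0\}$ has bounded gaps. By (A1), the out-degree sequence of each node is regular.

A \emph{feedback mechanism} is a set $\mathcal F$ of pairs $(d,\omega)$, where $\omega$ is a sequence of signals from an arbitrary alphabet. If $(d,\omega)\in\mathcal F$, we say that $d$ and $\omega$ are \emph{compatible}. The mechanism is \emph{closed} if it contains every pair all of whose finite prefixes are prefixes of pairs in $\mathcal F$.

\begin{assum}
The mechanism has the following properties.
\begin{enumerate}
\item[(B1)] Every regular sequence is compatible with at least one signal sequence.
\item[(B2)] $\mathcal F$ is the union of closed mechanisms $\mathcal F_1\subseteq\mathcal F_2\subseteq\cdots$.
\end{enumerate}
\end{assum}

Assumption (B2) covers any guarantee whose violation would be apparent after finitely many steps, including guarantees that involve an unknown constant.

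An \emph{execution} consists of a set of nodes with their inputs, digraphs and delays that satisfy (A1)--(A2) for some $B$, and signals with $(d_j,\omega_j)\in\mathcal F$ for all $j$. Two closed mechanisms will receive particular attention. In both, the signals are nonnegative integers.

\noindent{\bf (i) Counting errors.} An \emph{envelope} is a nondecreasing function $e:\{1,2,\ldots\}\to[3,\infty)$ such that $e(w)/w$ is nonincreasing. The signal is an estimate of the out-degree, and the only guarantee is
\begin{equation}\label{eq:envelope}
\Big|\sum_{k\in I}\big(\omega[k]-d[k]\big)\Big|\le e(|I|)\qquad\text{for every window }I .
\end{equation}

\noindent{\bf (ii) Untimed acknowledgements.} Every edge of $\mathcal G[k]$ produces one blank acknowledgement, which reaches the sender at one of the steps $k,\ldots,k+T$. The signal is the number of acknowledgements that arrive. Equivalently,
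\begin{equation}\label{eq:ack}
\sum_{s\le k-T}d[s]\;\le\;\sum_{s\le k}\omega[s]\;\le\;\sum_{s\le k}d[s]\qquad\text{for all }k .
\end{equation}
For $T=0$ and $B=1$, this is the model of \cite{Vig,DV26}.

\section{Handling Arbitrary Feedback}\label{sec:general}

Nodes that have the same view may have different out-degrees. What the rest of the network experiences is the mean of these out-degrees. This motivates the next definition, in which lists may contain repetitions.

\begin{defn}\label{def:blind}
A set $K$ of steps is \emph{blind} for $\mathcal F$ if there are a signal sequence $\omega$ and two finite nonempty lists of regular sequences, all compatible with $\omega$, whose means $\mu$ and $\mu'$ satisfy
\[
\mu[k]\ge\mu'[k]\ \text{ for all sufficiently large }k,\qquad \mu[k]>\mu'[k]\ \text{ for all }k\in K .
\]
The mechanism is \emph{informative} if no finite union of blind sets has bounded gaps.
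\end{defn}

\begin{theorem}\label{th:main}
Let $\mathcal F$ satisfy (B1)--(B2).
\begin{enumerate}
\item[(i)] If $\mathcal F$ is informative, then there is a protocol, depending only on $\mathcal F$, that is exact from some finite step in every execution.
\item[(ii)] If $\mathcal F$ is not informative, then for every $\epsilon>0$ there are two executions with the same digraphs, no delays, and inputs in $\{0,1\}$, whose averages differ by more than $1-\epsilon$, and in which a certain node has the same state at every step under every protocol.
\end{enumerate}
\end{theorem}

In particular, asymptotic average consensus is possible in all executions if and only if $\mathcal F$ is informative. In case (ii), no protocol can guarantee a limiting error below $1/2$ on binary inputs, which is the error of the constant output $1/2$.

The proof of (i) rests on the following proposition. As in \cite{CL24,Vig}, we count edges between classes of nodes that have equal views.

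\begin{prop}\label{prop:unique}
Let $\mathcal F$ be informative. If a node of an execution $E$ and a node of an execution $E'$ have the same view at every step, then $E$ and $E'$ have the same average.
\end{prop}

\begin{proof}
Every view that occurs in either execution is eventually contained in the common view of the two nodes. Hence the set of views at step $k$ is the same in $E$ and $E'$. Its size is nondecreasing in $k$ and bounded, so it is constant from some step $k_0$ on. From that step on, each view has exactly one continuation.

Call the view of a node at step $k_0$ its \emph{type}. Nodes of one type, in either execution, have the same view at all steps. In particular, they have the same input and signals. Let $a_A\ge1$ and $a'_A\ge1$ be the numbers of nodes of type $A$ in $E$ and $E'$, and put $h_A=a'_A/a_A$. If $h$ is constant, the averages are equal. Suppose that it is not, and let $U$ be the set of types on which $h$ is largest.

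For $k\ge k_0$, let $m_{CA}[k]$ be the number of messages, sent at step $k$ by nodes of type $A$, that a node of type $C$ eventually receives. This number is determined by the views, so it is the same in both executions. The mean out-degrees of type $A$ in $E$ and $E'$ are therefore
\[
\mu_A[k]=\sum_C m_{CA}[k]\,\frac{a_C}{a_A},\qquad
\mu'_A[k]=\sum_C m_{CA}[k]\,\frac{a_C}{a_A}\,\frac{h_C}{h_A}.
\]
For $A\in U$, this gives $\mu_A[k]\ge\mu'_A[k]$. The inequality is strict on the set $K_A$ of steps $k\ge k_0$ at which a node of type $A$ in $E$ has an edge to a type outside $U$. Thus $K_A$ is blind. By (A1), $\bigcup_{A\in U}K_A$ has bounded gaps, which is a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}(i)]
Say that an execution has \emph{size at most $M$} if it has at most $M$ nodes, satisfies (A1)--(A2) with $B=M$, and has all its pairs $(d_j,\omega_j)$ in $\mathcal F_M$. The nodes maintain their views. At step $k$, a node takes the least $M$ for which its view occurs in an execution of size at most $M$. It outputs the average of one such execution, selected by a fixed rule.

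Fix a node $v$ of the true execution $E$. Its value of $M$ is nondecreasing and is bounded by the size of $E$, so it is eventually constant. Suppose that $v$ gives a wrong output at infinitely many steps $k$, and let $E_k$ be the executions selected at these steps.

In $E_k$, every view at step $k-2M^2$ is contained in the view of $v$ at step $k$, and so it occurs in $E$. The input of each node of $E_k$, and its signals before step $k-2M^2$, are therefore those of one of the finitely many nodes of $E$. For each step there are also only finitely many choices of digraph and delays. By a diagonal argument, we can pass to a subsequence along which the number of nodes, the inputs and the node that matches $v$ are constant, and the digraph, delays and signals at each fixed step are eventually constant.

The limit satisfies (A1)--(A2) with $B=M$. It is an execution because $\mathcal F_M$ is closed. Its average differs from that of $E$, yet one of its nodes has the view of $v$ at every step. This contradicts Proposition~\ref{prop:unique}.
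\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}(ii)]
Let $K_1,\ldots,K_r$ be blind sets whose union has bounded gaps. For $K_i$, let $\omega^{(i)}$ be the signal sequence and $L_i,L'_i$ the lists in Definition~\ref{def:blind}, with means $\mu_i,\mu'_i$. Choose $k_0$ so that $\mu_i[k]\ge\mu'_i[k]$ for all $i$ and all $k\ge k_0$. We replace $L'_i$ by a list with mean $(\mu_i+\mu'_i)/2$, formed from copies of both lists. This preserves the inequalities and ensures that $\mu_i\le2\mu'_i$.

Fix an integer $H\ge2$. Let $p$ be $H-1$ times a common multiple of the lengths of all the lists. For $k\ge k_0$, the numbers
\[
x_i[k]=\frac{Hp\,(\mu_i[k]-\mu'_i[k])}{H-1},\qquad
y_i[k]=\frac{p\,(H\mu'_i[k]-\mu_i[k])}{H-1}
\]
are bounded nonnegative integers, and
\begin{equation}\label{eq:totals}
x_i[k]+y_i[k]=p\,\mu_i[k],\qquad x_i[k]+Hy_i[k]=Hp\,\mu'_i[k].
\end{equation}

\noindent\textit{Nodes.} The network has a center, a small side and a large side. The center is a clique whose size exceeds all $x_i[k]$ and all terms of the sequences in the lists. The small side has one clique of $Q$ numbered nodes, and the large side has $H$ such cliques, where $Q\ge2$ exceeds all $y_i[k]$.

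Each side also has a \emph{group} for each $i$. On the small side, group $i$ has $p$ nodes, whose prescribed out-degree sequences are equally many copies of each entry of $L_i$. On the large side, it has $Hp$ nodes and uses $L'_i$ in the same way. All members of group $i$ receive the signals $\omega^{(i)}$.

\noindent\textit{Edges.} The edges inside cliques are always present, and one fixed center node always sends to all other nodes. Before step $k_0$, each group node sends its prescribed number of edges to the center. At each step $k\ge k_0$, the following edges are present on each side.
\begin{itemize}
\item Group $i$ sends exactly one edge to each of the first $x_i[k]$ center nodes, and exactly one edge to each of the first $y_i[k]$ nodes of every clique on its side. These edges have distinct heads. By \eqref{eq:totals}, their tails can be assigned so that every member has its prescribed out-degree.
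\item The first node of each clique sends to $p$ members of each group, so that every member receives exactly one such edge. On the large side, the assignment rotates so that every clique reaches every member within $H$ steps.
\end{itemize}
Nodes with the same number in the $H+1$ side cliques have the same regular out-degree sequence. Using (B1), we give them the same compatible signals. The center nodes receive any fixed compatible signals.

\noindent\textit{Connectivity.} Consider the union over a sufficiently long window. The center reaches all nodes. The window contains a step $k\ge k_0$ in some $K_i$, and there $x_i[k]>0$, so some group node on each side has an edge to the center. Every side clique reaches all group nodes of its side, and hence reaches the center. By regularity, every group node has an edge to the center or to a side clique. Thus (A1) holds for some $B$.

\noindent\textit{Inputs.} The center and the groups have input $0$. In one execution, the cliques of the large side have input $1$ and the clique of the small side has input $0$. In the other execution, these two values are exchanged. The averages differ by $(H-1)Q/n$, which tends to $(H-1)/(H+1)$ as $Q\to\infty$. This exceeds $1-\epsilon$ for large $H$ and $Q$.

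\noindent\textit{Indistinguishability.} We claim that each center node has the same state in both executions. We also claim that the state of any other node depends only on its group index or its number within its clique, and on the input of the cliques on its side.

Before step $k_0$, no message leaves a side clique, and group nodes hear only the fixed center node. All members of group $i$ therefore share one state, on both sides and in both executions, and the claims hold up to step $k_0$. From then on, a center node receives from group $i$ either nothing or one message from each side. Exchanging the inputs only exchanges these two messages. Corresponding nodes on the two sides receive the same signals, the same message from the center, and equally many messages from corresponding nodes of their own side. Both claims follow by induction.
\end{proof}

For feedback that is reported in blocks, the criterion reduces to linear algebra.

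\begin{cor}\label{cor:block}
Divide time into blocks of $L$ steps. Suppose that the only feedback is a value $\varphi(b)$ at the end of each block, where $b\in\mathbb Z_+^L$ lists the node's out-degrees in that block and $\varphi$ is an arbitrary function. Average consensus is possible in all executions if and only if every set $\varphi^{-1}(s)$ lies in a hyperplane whose normal vector has strictly positive entries.
\end{cor}

\begin{proof}
Let $V_s\subseteq\mathbb R^L$ be the span of the differences of elements of $\varphi^{-1}(s)$. Stiemke's theorem \cite{Stiemke} states that a subspace of $\mathbb R^L$ is orthogonal to a strictly positive vector if and only if it contains no nonzero nonnegative vector. On a block with signal $s$, the difference $\mu-\mu'$ in Definition~\ref{def:blind} lies in $V_s$. Under the stated condition, it must vanish on all sufficiently late blocks, so every blind set is finite.

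Conversely, suppose that some $V_s$ contains a nonzero nonnegative vector. Since $V_s$ is spanned by integer vectors, it contains a rational one. After scaling, this vector equals $\sum_{i=1}^r(b_i-b'_i)$ with $b_i,b'_i\in\varphi^{-1}(s)$. Let the $i$th sequence of the first list alternate between $b_i$ and the all-ones block, and define the second list likewise from the $b'_i$. These lists give a nonempty periodic blind set.
\end{proof}

\begin{exam}
For $L\ge2$, the total number of receptions in a block is sufficient feedback. The out-degree at one step of each block is not sufficient, and neither is the largest out-degree in the block. The total is also the most economical summary. A sufficient $\varphi$ must distinguish any two comparable vectors, so it takes at least $L\Delta+1$ values on $\{0,\ldots,\Delta\}^L$, and the total takes exactly that many.
\end{exam}

\begin{exam}
Suppose that $\omega[k]$ equals $d[k]$ or $d[k-1]$, and the node is not told which. Let $d'$ alternate between runs of $P\ge2$ ones and $P$ twos, and let $d$ be the same except that each rise comes one step earlier. Both are compatible with $\omega=d'$, so there is a periodic blind set. Readings that may be one step old are therefore insufficient.
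\end{exam}

\begin{exam}
The mechanism \eqref{eq:envelope} is informative if and only if $e(w)/w\to0$. Indeed, for lists of lengths $r$ and $r'$, a positive value of $\mu[k]-\mu'[k]$ is at least $1/(rr')$. A blind set thus has at most $2rr'e(w)$ elements in any sufficiently late window of length $w$, which proves sufficiency. If instead $e(w)\ge\rho w$ with $\rho>0$, take $\omega=d'\equiv1$ and obtain $d$ by adding one at the multiples of $\lceil2/\rho\rceil$.
\end{exam}

\section{Handling Counting Errors in Optimal Time}\label{sec:time}

The protocol of Theorem~\ref{th:main} comes with no bound on its time or its local computation. For the mechanisms \eqref{eq:envelope} and \eqref{eq:ack}, we now give an explicit protocol and matching lower bounds. For an envelope $e$ and $\lambda>0$, define
\[
W(\lambda)=\min\{w\ge1:\ w\ge\lambda\,e(w)\},
\]
with $W(\lambda)=\infty$ if there is no such integer. The function $W$ is nondecreasing, and $w\ge\lambda e(w)$ holds for all $w\ge W(\lambda)$.

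Call two executions a \emph{hard pair up to step $t$} if they have the same digraphs, no delays, and inputs in $\{0,1\}$, and if, for every protocol and every step $k\le t$, some output at step $k$ is wrong by more than $1/4$ in at least one of them.

\begin{theorem}\label{th:envelope}
Consider counting errors with envelope $e$, and fix $B$ in (A1)--(A2).
\begin{enumerate}
\item[(i)] There is a protocol, depending only on $e$ and $B$, that is exact from step $O\big(n\,W(8Bn^2)\big)$ in every execution with $n$ nodes for which this quantity is finite.
\item[(ii)] For every $n\ge300$, there is a hard pair up to step $\frac{n}{50}\,W(10^{-4}Bn^2)$ with at most $n$ nodes. This includes the case where that quantity is infinite.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{th:ack}
Consider untimed acknowledgements with $T\ge1$, and fix $B$ in (A1)--(A2).
\begin{enumerate}
\item[(i)] There is a protocol, depending only on $T$ and $B$, that is exact from step $O(BTn^4)$ in every execution with $n$ nodes. A message at step $k$ has $O(1)$ words, each of which is an input value or an integer of $O(\log(BT(k+2)))$ bits.
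\item[(ii)] For every $n\ge300$, there is a hard pair up to step $10^{-7}BTn^4$ with at most $n$ nodes.
\end{enumerate}
\end{theorem}

\begin{exam}
For a constant envelope $e\equiv\sigma\ge3$, the optimal time is $\Theta(B\sigma n^3)$. For $e(w)=3\sqrt w$, it is $\Theta(B^2n^5)$. For $e(w)=3+\rho w$, which allows a persistent bias $\rho$, the exact average can be reached if $\rho<1/(8Bn^2)$. If $n\ge300$ and $\rho\ge10^4/(Bn^2)$, then not even accuracy $1/4$ can be guaranteed for networks with at most $n$ nodes.
\end{exam}

The proofs occupy the remainder of this section.

\subsection{A Protocol Based on Integer Class Sizes}

The procedure below has integer parameters $N$ and $\ell$. It assumes that, for a window of $\ell B$ steps, each node can compute from its feedback an integer $s_j$ such that
\begin{equation}\label{eq:slack}
D_j\le s_j\le D_j+\sigma ,
\end{equation}
where $D_j$ is the sum of its out-degrees over the window and $\sigma>0$. As in \cite{DV22,Vig}, the nodes are divided into classes, and class sizes are sought when no class splits. Here the sizes satisfy only approximate equations, and we recover their ratios by using the fact that they are small integers.

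The nodes first collect their inputs, and each takes the rank of its input as its \emph{label}. They then perform $N$ rounds, each of a fixed duration.
\begin{enumerate}
\item[1.] \textit{Count.} Each node broadcasts its label during $\ell$ consecutive blocks of $B$ steps. It waits until these messages have arrived and $s_j$ is available. For each block and each label, it notes how many messages it received that were sent in that block with that label.
\item[2.] \textit{Compare.} The record of $v_j$ consists of its label, $s_j$, and its total count for each label. The records are collected. If two distinct records have the same label, then every node takes the rank of its record as its new label, and the round ends. Otherwise, let $s_A$ be the common value of $s_j$ for label $A$, and let $m_{CA}$ be the total count of label $A$ at a node with label $C$.
\item[3.] \textit{Test.} Check that every nonempty proper set $U$ of labels satisfies
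\begin{equation}\label{eq:cut}
\sum_{A\in U}\sum_{C\notin U}m_{CA}\ge\ell .
\end{equation}
If not, split a label as in Lemma~\ref{lem:split} below, and end the round.
\item[4.] \textit{Solve.} Start with $x_A=1$ for all $A$. As long as some label $A$ violates
\begin{equation}\label{eq:system}
\sum_Cm_{CA}\,x_C\le s_A\,x_A ,
\end{equation}
increase that $x_A$ by one. Output $\sum_Ax_Au_A/\sum_Ax_A$, where $u_A$ is the input of the nodes with label $A$, and stay idle in the remaining rounds.
\end{enumerate}

New labels always refine old ones, so all nodes know the values $u_A$. The test in step~3 is a minimum cut computation on common data, so all nodes find the same violating set.

\begin{lem}\label{lem:split}
Let $N\ge n$. If \eqref{eq:cut} fails for a set $U$, then the nodes can split a label using at most $\lceil\log_2\ell\rceil$ collections of records with two words.
\end{lem}

\begin{proof}
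Let $I$ be a set of consecutive blocks. If the label of $v_j$ is outside $U$, let $f_j(I)$ count its received messages that were sent in $I$ with labels in $U$. Otherwise, put $f_j(I)=0$. Call $I$ \emph{deficient} if $f_j(I)$ has a common value $f_C(I)$ on each label $C$, and $\sum_Cf_C(I)<|I|$.

The set of all $\ell$ blocks is deficient. A single block is not, since by (A1) it contains an edge leaving $U$. Given a deficient $I$, divide it into halves $I_1,I_2$ and collect the pairs formed by the label and $f_j(I_1)$. If some label has two values, the nodes relabel by the ranks of these pairs. Otherwise, both $f_j(I_1)$ and $f_j(I_2)$ are constant on labels and known to all nodes, and one of the halves is deficient. We continue with that half. The search cannot reach a single block, so it finds a split.
\end{proof}

\begin{prop}\label{prop:procedure}
If $N\ge n$, $\ell\ge\sigma N^2$, and \eqref{eq:slack} holds in every round, then the procedure outputs $\bar u$ at every node.
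\end{prop}

\begin{proof}
A round that ends in step~2 or~3 increases the number of labels, so step~4 is reached within $n$ rounds. Let $a_A$ be the number of nodes with label $A$ at that point. Counting the messages with label $A$ at their receivers and at their senders, and using \eqref{eq:slack}, we obtain
\begin{equation}\label{eq:true}
(s_A-\sigma)\,a_A\le\sum_Cm_{CA}\,a_C\le s_A\,a_A .
\end{equation}
If $x\le a$ entrywise and $x_A=a_A$, then the right inequality shows that $A$ satisfies \eqref{eq:system}. Hence $x\le a$ throughout step~4, which stops after at most $n$ increments.

It remains to show that the final $x$ is proportional to $a$. Let $U$ be the set of labels on which $x_A/a_A$ takes its least value $h$, and suppose that $U$ is proper. Put $x_U=\sum_{A\in U}x_A$ and $a_U=\sum_{A\in U}a_A$, so that $h=x_U/a_U$. By \eqref{eq:system} and the left inequality in \eqref{eq:true},
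\[
\sum_{A\in U}\sum_Cm_{CA}\,(x_C-ha_C)\le\sum_{A\in U}\big(s_Ax_A-h(s_A-\sigma)a_A\big)=\sigma x_U .
\]
On the left, the terms with $C\in U$ vanish. For $C\notin U$, the number $x_C-ha_C$ is a positive multiple of $1/a_U$. By \eqref{eq:cut}, the left side is at least $\ell/a_U$. Thus $\ell\le\sigma x_Ua_U<\sigma n^2$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{th:envelope}(i) and~\ref{th:ack}(i)]
The nodes run the procedure with $N=2,4,8,\ldots$ and always output the result of the last completed run. The duration of each run is fixed in advance, so the nodes stay synchronized. Runs with $N<n$ may give arbitrary results. In such a run, a node that meets inconsistent data, or a number that is too large for a network of $N$ nodes, stays idle until the run ends. The first run with $N\ge n$ has $N<2n$.

For counting errors, let $w=\ell B$ be the least multiple of $B$ that is at least $W(2BN^2)$. If that quantity is infinite, no further runs are made. Let $s_j$ be $\lfloor e(w)\rfloor$ plus the sum of the signals over the window. Then \eqref{eq:slack} holds with $\sigma=2e(w)$, and $\ell\ge\sigma N^2$. With unrestricted messages, a round takes $w+O(BN\log\ell)=O(w)$ steps, since $\ell\ge N^2$. A run therefore takes $O(N\,W(2BN^2))$ steps. Summing over the runs and applying Proposition~\ref{prop:procedure} gives Theorem~\ref{th:envelope}(i).

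For acknowledgements, let $s_j$ be the number that arrive from the first step of the window until $T$ steps after its last step. By \eqref{eq:ack}, condition \eqref{eq:slack} holds with $\sigma=2TN$ when $N\ge n$, so we take $\ell=2TN^3$. With short messages, step~2 takes $O(BN^3)$ steps and step~3 takes $O(BN^2\log\ell)$ steps. A round thus takes $O(BTN^3)$ steps, and a run takes $O(BTN^4)$. All transmitted integers are bounded by a fixed polynomial in $BTN$, and $N\le k+2$ at step $k$. This gives Theorem~\ref{th:ack}(i).
\end{proof}

\begin{remark}
If a bound $N\ge n$ is also known, a single run suffices and the nodes can halt. If none of $n$, $B$ and $T$ is known, the nodes can use $N$ in place of $B$ and $T$ in each run. The protocol for acknowledgements is then exact from step $O(\max\{n,B,T\}^6)$.
\end{remark}

\subsection{A Matching Lower Bound}

We construct a network with two sides, one more than three times as large as the other, in which no node can tell on which side it lies. The proof of Proposition~\ref{prop:unique} indicates the difficulty: the class with the largest ratio of sizes between the sides must accumulate a counting error. We make this error grow at a rate of order $1/n^2$ per step. Moreover, two classes take turns in having the largest ratio, and each cancels its error while the other accumulates one. Exchanging their positions uses up only a constant number of nodes, so it can be done a number of times proportional to $n$.

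\noindent\textit{Nodes.} Fix integers $M\ge12$ and $\Lambda\ge1$. The steps that are multiples of $B$ are called \emph{active}. There are $M$ epochs of $\Lambda B$ steps each, indexed in decreasing order by $q=2M,2M-1,\ldots,M+1$.

The small side has one clique and the large side has three. Each clique initially has $M+1$ numbered nodes, the first of which is its \emph{relay}. Each side also has a \emph{front} group and a \emph{rear} group, with the following sizes in epoch $q$:
\[
\begin{array}{l|cc}
 &\text{front}&\text{rear}\\\hline
\text{small side}&q&q+1\\
\text{large side}&3q+4&3q+7
\end{array}
\]
Between epochs, every clique takes two nodes from the rear group of its side. The rest of that group becomes the front group, and the former front group becomes the rear group. This produces the sizes required for epoch $q-1$. The small side has $5M+2$ nodes, and the large side has $3(5M+2)+8$.

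\noindent\textit{Edges.} At every step, the edges inside the cliques are present, and every group node sends to the next $M$ members of its group in cyclic order. All out-degrees are therefore at least $M$. At active steps, we add the following edges.
\begin{enumerate}
\item[(a)] Each relay receives one edge from a relay of the opposite side.
\item[(b)] Each group node receives one edge from a relay of its own side.
\item[(c)] Each relay receives one edge from the front group of its own side.
\item[(d)] Each front node receives one edge from the rear group of its own side.
\end{enumerate}
In (a) and (b), the relay of the small side sends $3+(2q+1)=2q+4$ edges. The three relays of the large side send $1+(6q+11)=3(2q+4)$ edges in total, and we divide these equally among them. All four relays then have the same out-degree. In (c) and (d), the members of the sending group serve as tails in round-robin order.

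At each active step, the digraph is strongly connected: the groups and cliques are strongly connected, the rear group reaches the front group, the front group reaches every relay of its side, and (a) and (b) complete the connections. Hence (A1) holds.

\noindent\textit{Signals.} Clique nodes are told their true out-degrees. All front nodes, on both sides, are told the out-degree of the first member of the front group of the large side. The rear nodes are treated in the same way. After the last epoch, the digraph is complete and all signals are exact.

A group keeps the same members for two epochs, first as front group and then as rear group. We call this period a \emph{term}. The round robin starts with the first member at the beginning of a term and continues through both epochs. For the initial rear group, we start it as though that group had served as front group for one epoch before step $0$.

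\begin{lem}\label{lem:error}
For every node and every window of $w$ steps, the absolute value of the accumulated error in \eqref{eq:envelope} is less than
\[
3+\frac{2}{M^2}\min\{\lceil w/B\rceil,\Lambda\}.
\]
\end{lem}

\begin{proof}
Errors arise only from the edges in (c) and (d). Consider a term of a group with $q$ members on the small side and $3q+4$ on the large side. At each active step, it sends $1$ and $3$ such edges, respectively, as front group. As rear group, it sends $q-1$ and $3q+1$. The totals over a full term are $\Lambda q$ and $\Lambda(3q+4)$. Every member, on either side, therefore sends exactly $\Lambda$ of these edges, and its accumulated error returns to zero at the end of the term.

Let $\delta$ be the mean number of these edges per member so far in the term on the small side, minus the corresponding mean on the large side. At each active step of the first epoch, $\delta$ increases by
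\[
\frac1q-\frac3{3q+4}=\frac{4}{q(3q+4)}\le\frac2{M^2}.
\]
At each active step of the second epoch, it decreases by the same amount. We follow $\delta$ through the successive terms of a node, and set it to zero once the node joins a clique. It stays in $[0,2\Lambda/M^2]$ and changes by at most $2/M^2$ per active step.

In a round robin, the count of any member differs from the mean by less than one, and the count of the first member exceeds the mean by an amount in $[0,1)$. The accumulated value of $d_j-\omega_j$ therefore lies in $(\delta-2,\delta+1)$ on the small side and in $(-2,1)$ on the large side. Here we include the fictitious epoch for the initial rear group, which does not affect differences. Subtracting the values at the two ends of the window proves the lemma.
\end{proof}

\begin{lem}\label{lem:symmetry}
Give input $1$ to one side and input $0$ to the other. The two choices have the following property: for every protocol and every $k\le M\Lambda B$, some output at step $k$ is wrong by more than $1/4$ for at least one choice. This remains true if all nodes transform their signals by a common rule.
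\end{lem}

\begin{proof}
The \emph{role} of a node is front, rear, or its number within its clique. Nodes with the same role at some step had the same role at every earlier step, and they have received the same signals. On either side, they have equally many in-neighbors of each role on their own side, and equally many of each role on the opposite side. By induction, the state of a node at step $k$ depends only on its role and its own input, and not on which side holds the ones. A relay with input $0$ thus gives the same output for both choices. One average is above $3/4$ and the other is below $1/4$.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{th:envelope}(ii) and~\ref{th:ack}(ii)]
The network has $20M+16$ nodes. For $n\ge300$, take $M=\lfloor(n-16)/20\rfloor$, so that $M\ge n/25\ge12$.

For counting errors, put $\lambda=BM^2/16\ge10^{-4}Bn^2$. Suppose first that $W(\lambda)$ is finite, and take $\Lambda=\lceil W(\lambda)/B\rceil-1$. Since $W(\lambda)\ge3\lambda\ge2B$, we have $W(\lambda)/2\le\Lambda B<W(\lambda)$. To verify \eqref{eq:envelope}, write the bound of Lemma~\ref{lem:error} as $3+\beta$. If $\beta\le1$, the error is an integer below $4$, and so it is at most $e(w)$. If $\beta>1$, then $w>B$ and $\lceil w/B\rceil\le2w/B$. With $w'=\min\{w,\Lambda B\}<W(\lambda)$, the error is then less than
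\[
4\beta\le w'/\lambda<e(w')\le e(w).
\]
Lemma~\ref{lem:symmetry} now gives a hard pair up to step $M\Lambda B\ge nW(\lambda)/50$.

If $W(\lambda)=\infty$, we let the first epoch last forever and start both round robins at step $0$. The quantity $\delta$ still changes by at most $2/M^2$ per active step, so the same verification applies with $w'=w$.

For acknowledgements, take $\Lambda=\lfloor TM^3/8\rfloor$. By Lemma~\ref{lem:error}, all accumulated errors are at most $3+TM/4\le TM/2$, and hence at most $\sigma=\lfloor TM/2\rfloor$. For a given node, let $S[k]$ and $\hat S[k]$ be the sums of its out-degrees and of its estimates through step $k$. We deliver acknowledgements so that their number through step $k$ is $\max\{0,\hat S[k]-\sigma\}$. This number is nondecreasing in $k$ and lies between $\max\{0,S[k]-TM\}$ and $S[k]$. Since all out-degrees are at least $M$, it satisfies \eqref{eq:ack}. The new signals come from the old ones by a common rule. Lemma~\ref{lem:symmetry} therefore gives a hard pair up to step $M\Lambda B\ge BTM^4/16\ge10^{-7}BTn^4$.
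\end{proof}

\begin{remark}
The two executions have the same digraphs. The lower bounds therefore hold even if the nodes know the size of the network and the entire sequence of digraphs, provided that they do not know their own positions.
\end{remark}

\section{Handling Counting Errors with Two Iterations}\label{sec:linear}

The procedure of Section~\ref{sec:time} stores a table of counts. We now show that, for asymptotic convergence, a small modification of \eqref{eq:ratio} is enough. In this section, the signals $\omega_j[k]$ may be any nonnegative real estimates of the out-degrees. We use small weights to average out their errors, an idea familiar from stochastic approximation \cite{KY}, and restarts to remove the remaining bias.

For $t=1,2,4,\ldots$, \emph{stage $t$} consists of the steps $t,\ldots,2t-1$. Put $g=1+\log^2t$ and $\alpha=g/t$. At the start of the stage, node $v_j$ resets $y_j=u_j$ and $z_j=1$. At each step, it broadcasts $(\alpha y_j[k],\alpha z_j[k])$ and computes
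\begin{equation}\label{eq:damped}
y_j[k+1]=\exp(-\alpha\omega_j[k])\,y_j[k]+Y_j[k],\qquad
z_j[k+1]=\exp(-\alpha\omega_j[k])\,z_j[k]+Z_j[k].
\end{equation}
Here $(Y_j[k],Z_j[k])$ is the sum of the pairs that arrive at step $k$ and were sent in the current stage. The ratio $y_j/z_j$ at the end of the stage is denoted by $r_j(t)$ and serves as the output during the next stage. The protocol uses no knowledge of $n$, $B$ or the errors.

\begin{theorem}\label{th:linear}
Assume (A1)--(A2), and let
\[
\eta(t)=1+\max_j\ \max_{k\le2t}\ \Big|\sum_{s<k}\big(\omega_j[s]-d_j[s]\big)\Big| .
\]
There is a constant $\gamma$, depending only on $n$ and $B$, such that for all nodes and stages
\[
|r_j(t)-\bar u|\le\gamma\,\max_i|u_i|\;\frac{\eta(t)\,(1+\log^2t)^2}{t}.
\]
In particular, all outputs converge to $\bar u$ if $\eta(t)=o(t/\log^4t)$.
\end{theorem}

\begin{proof}
In this proof, hidden constants depend on $n$ and $B$. Write $\eta=\eta(t)$ and $\epsilon=\eta g^2/t$. At the end of the stage, $y_j=\sum_i\hat\Phi_{ji}u_i$ and $z_j=\sum_i\hat\Phi_{ji}>0$ for some coefficients $\hat\Phi_{ji}\ge0$. Thus $r_j(t)$ is a convex combination of the inputs, and we may assume that $\epsilon$ is smaller than a constant of our choice. In particular, we assume $\alpha n\le1/2$, $2\alpha\eta\le1$ and $g\ge3nB$.

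Let $\Phi_{ji}$ be the corresponding coefficients when the self-weight is $1-\alpha d_j[k]$, as in \eqref{eq:ratio}. Consider a particle that, when at a node, takes each outgoing edge with probability $\alpha$ and otherwise stays. On an edge, it incurs the delay of the message. Then $\Phi_{ji}$ is the probability that a particle starting at $v_i$ is at $v_j$ at the end of the stage.

\noindent(i) \textit{Mixing.} Put $\ell=\lceil1/\alpha\rceil$ and $\kappa=\exp(-6nB)$. A \emph{period} consists of $(\ell+1)B\le3B/\alpha$ steps. Along any path, the product of the staying probabilities within a period is at least $(1-\alpha n)^{3B/\alpha}\ge\kappa$.

From any position, including one in transit, there is a node at which the particle is found $B$ steps later with probability at least $\kappa$. Suppose that, at the start of a period, each node of a nonempty proper set $S$ has probability at least $\pi$. By (A1), at least $\ell$ edges leave $S$ during the first $\ell B$ steps, counted with repetition. At least $\ell/n$ of them enter the same node, and their messages arrive within the period. At the end of the period, that node has probability at least $\pi\kappa\alpha\ell/n\ge\pi\kappa/n$, and each node of $S$ has probability at least $\pi\kappa$.

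After $R=B+(n-1)(\ell+1)B\le3nB/\alpha$ steps, every node therefore has probability at least $c=(\kappa/n)^n$, from every starting position and time. Each interval of $R$ steps contracts total variation distances by a factor of at most $1-c$. Since $t/R\ge g/(3nB)\ge1$, we obtain
\begin{equation}\label{eq:mix}
\Phi_{ji}\ge c,\qquad|\Phi_{ji}-\Phi_{ji'}|\le(1-c)^{\lfloor g/(3nB)\rfloor}=O(1/t).
\end{equation}

\noindent(ii) \textit{Comparison.} The weight of a path in \eqref{eq:damped} equals its probability for the particle multiplied by $\exp(\xi)$, where $\xi$ is the sum of $-\alpha\omega_j[k]-\log(1-\alpha d_j[k])$ over the pairs $(j,k)$ at which the path stays. If the path uses $H$ edges, then its stays form at most $H+1$ windows, each at a single node. The accumulated error on each window is at most $2\eta$. Since $|x+\log(1-x)|\le x^2$ for $0\le x\le1/2$,
\[
|\xi|\le2\alpha\eta\,(H+1)+\alpha^2n^2t .
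\]
At each step, the particle takes an edge with conditional probability at most $\alpha n$. Hence $\mathbb E\exp(\theta H)\le\exp(2ng\theta)$ for $0\le\theta\le1$. Taking $\theta=2\alpha\eta$ gives
\[
|\hat\Phi_{ji}-\Phi_{ji}|\le\mathbb E\exp(|\xi|)-1\le\exp\big(2\alpha\eta+\alpha^2n^2t+4ng\alpha\eta\big)-1=O(\epsilon).
\]
Together with \eqref{eq:mix}, this shows that $\hat\Phi_{ji}/\sum_{i'}\hat\Phi_{ji'}=1/n+O(\epsilon)$, which proves the theorem.
\end{proof}

\begin{exam}
With untimed acknowledgements, $\eta(t)\le1+nT$. The error at step $k$ is then $O(\log^4k/k)$ for a fixed network, and the nodes need not know $T$. If a node notices each creation or termination of one of its outgoing links at most $T$ steps late, then each change contributes at most $T$ to its accumulated error. The protocol thus converges if the number of link changes by step $k$ is $o(k/\log^4k)$, even though the nodes never learn when a change took place.
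\end{exam}

\begin{remark}
A node can use the number of messages that it receives as its signal. No feedback at all is then needed, provided that the accumulated in-degree and out-degree of each node differ by $o(k/\log^4k)$ at step $k$. None of the individual digraphs has to be balanced. The constant $\gamma$ given by the proof grows very rapidly with $n$, so Theorem~\ref{th:linear} does not replace the polynomial bounds of Section~\ref{sec:time}.
\end{remark}

\section{CONCLUSIONS}\label{sec:concl}

We studied what deterministic anonymous nodes must learn about their out-degrees in order to reach average consensus under bounded delays and uniformly jointly strongly connected digraphs. For mechanisms that satisfy (B1)--(B2), a criterion on a single node decides between exact consensus in finite time and the absence of any nontrivial guarantee. Under counting errors and untimed acknowledgements with known bounds, we obtained matching upper and lower bounds on the time. We also showed that two linear iterations suffice for asymptotic convergence when the accumulated error is $o(k/\log^4k)$.

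The lower bounds use nodes of large degree and digraphs that change frequently. The optimal time for bounded degrees remains open. So does the characterization of mechanisms whose signals depend on the identities of the links, and not only on their number.

\end{document}
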